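# Corruption Thresholds of Bucketed m-Invariant Table Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Barman and Naughton protect a repeatedly published, bucketed m-invariant table against equivalence attacks by keeping the minimum cut λ of an associated graph large. We ask what this guarantees against insiders: how many sensitive values must an adversary know before one of a bucket's m values can be ruled out, with certainty, for somebody else? The worst-case answer is of order λ/m. At least ⌊λ/(2m)⌋ known values are needed, whatever the number T of releases. For m ≥ 8, more than (λ − 112 ln(T+1))/m are needed, and the leading constant is optimal. On the other hand, there are series with λ = m+2 in which two insiders expose arbitrarily many people. We also show what the minimum cut measures in every such series. The largest s for which every hypothesis using each value at most s times is consistent with the releases lies between ⌊λ/(8m)⌋ and ⌊λ/m⌋. For e ≤ m/2, any e people can have pairwise distinct values exactly when λ > 2(e−1).**

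## I. Introduction

When a changing table is published many times, the releases constrain one another. Under m-invariance [21], each record stays in a group with a fixed set of m sensitive values. He, Barman and Naughton [9] showed that an adversary may still learn that two small sets of people carry the same values. They call this an *equivalence attack*. Their remedy merges groups with the same values into a bucket and represents the history of the bucket by a graph. If the minimum cut λ of this graph exceeds 2(e−1), there is no equivalence attack on sets of fewer than e people. We call this condition the *cut test with parameter e*.

Equivalences matter because one known value then reveals others. But [9] does not analyze an adversary who actually knows some values. Consider the bucket in Table I, where m = 3.

| Owners | Diseases, in order | Release 1 | Release 2 |
|---|---|---|---|
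| Ann, Ben, Cara, Dev | flu, flu, asthma, ulcer | present | absent |
| Eli, Fay, Gus, Hana, Ivo | flu, asthma, asthma, ulcer, ulcer | present | present |
| Jo | flu | absent | present |

TABLE I: A series that passes the cut test with e = 3

The adversary sees who is present, and that each disease occurs three times in the first release and twice in the second. Suppose Ann and Ben compare notes. Two flu patients have left, but the flu count has fallen by only one. So Jo has flu.

We define the *corruption threshold* θ of a series as the least number of known values that can let an adversary rule out one of the bucket's values for another person. The adversary may use any logically valid inference, linear or not. For a bucketed m-invariant series with T releases, we prove the following.

1. **The worst-case threshold is of order λ/m.** Always θ ≥ ⌊λ/(2m)⌋ (Theorem 4). For m ≥ 8, θ > (λ − 112 ln(T+1))/m (Theorem 5). A single release has θ = λ/m.
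2. **A few insiders can do unbounded damage.** For each k ≥ 2, there are series with λ = m(k−1)+2 in which k known values determine arbitrarily many others (Theorem 2). At the default parameters of [9], m = 10 and e = 5, two insiders can suffice.
3. **A directed cut estimates the threshold of a given series.** A number κ, computable by maximum flow, satisfies ⌊κ/(m−1)⌋ ≤ θ ≤ κ. If λ ≥ 75m ln(T+1), then also θ ≥ ⌊κ/4⌋ (Theorems 1, 4 and 5).
4. **The minimum cut has a two-sided meaning in every series.** For e ≤ m/2, the cut test holds exactly when any e people can have pairwise distinct values (Theorem 6). The number of people *per value* about whom every hypothesis remains possible is between ⌊λ/(8m)⌋ and ⌊λ/m⌋ (Theorem 7).

These guarantees concern what can be deduced with certainty. They do not bound posterior probabilities.

To show that a hypothesis is possible, one must find m disjoint integral flows with different demands. Our main tool (Theorem 3) replaces them by two flows, which serve for all hypotheses about the same people.

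## II. Related Work

The publishing model, the graph and the cut test come from [9], which builds on [21]. Tao et al. [19] study an adversary who has corrupted some individuals, and Martin et al. [14] compute worst-case disclosure under bounded background knowledge. Both treat one release. For repeated releases, Li and Zhou [12] allow values to change, and Riboni et al. [17] consider statistical knowledge of how they change. Gusfield [7] used connectivity to decide which suppressed cells of a table are determined. The counting argument of Theorem 1 is in that tradition.

Combinatorially, ours is a problem of extending a partial edge coloring. It includes Latin square completion, so testing a given hypothesis is NP-complete [2]. Known sufficient conditions treat special graphs, such as complete bipartite graphs [18] and hypercubes [1], or allow extra colors [5]. For Eulerian digraphs, Edmonds' branching theorem [4] gives an exact answer, but the graph of a table series is acyclic.

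We use several existing techniques. Equitable splitting and recoloring along alternating paths go back to König and de Werra [3]. Routing all terminals to one node is a standard device for edge-disjoint paths. Lemma 4 uses Karger's cut sampling method [10]. Theorem 7 uses modular orientations [8], [13] followed by König's theorem, a combination that also appears in work on graph decompositions [15].

We know of no earlier bound on the corruption threshold of an m-invariant series in terms of its minimum cut, and of no earlier form of the extension theorems below.

## III. Preliminaries: Buckets and Their Graphs

Fix a bucket with values 1, …, m, where m ≥ 2. Each tuple has one unchanging value and is present in an interval of the releases 1, …, T. Release i contains $n_i$ tuples of each value. The adversary knows the intervals and the numbers $n_i$. As in the graph of [9], counterfeit tuples are treated like real ones.

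**Definition 1.** *A **world** is an assignment of values to all tuples under which release i has $n_i$ tuples of each value, for every i.*

The graph has nodes 1, …, T+1. A tuple present in releases x through y is an arc x → y+1. Node T+1 is the special node of [9]. Let E be the set of arcs.

For X ⊆ E, the *boundary* ∂X(v) is the out-degree of v in X minus its in-degree in X. The sum of ∂X(v) over v ≤ i counts the tuples of X in release i. Put $b(i)=n_i-n_{i-1}$, with $n_0=n_{T+1}=0$. Then ∂E = mb, and a world is exactly a partition

$$E=X_1\cup\dots\cup X_m\qquad\text{with }\partial X_c=b\text{ for every }c.$$

Different buckets, and different connected components of one graph, impose independent constraints. We therefore assume that the graph is connected and has n nodes, 2 ≤ n ≤ T+1. Our arguments apply to any connected loopless directed multigraph whose boundary is divisible by m.

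Throughout, S is a nonempty proper set of nodes and $\bar S$ is its complement. For a vector β, β(S) is the sum of its entries on S. We write out(S) and in(S) for the numbers of arcs leaving and entering S, with a subscript to restrict to a set of arcs. Thus

$$b(S)=\frac{\mathrm{out}(S)-\mathrm{in}(S)}m .$$

Let d(S) = out(S) + in(S) and λ = min d(S).

**Lemma 1** ([6], [3]). *Let A be a set of arcs.*

*(a) An integer vector β with sum zero is the boundary of a subset of A if and only if $\beta(S)\le \mathrm{out}_A(S)$ for every S.*

*(b) For each q ≥ 1, A can be split into q sets, each having boundary ⌊∂A(v)/q⌋ or ⌈∂A(v)/q⌉ at every node v.*

Part (a) is the integral flow feasibility theorem. For (b), the constant flow 1/q satisfies the stated bounds, so some integral flow does. Remove that flow and use induction on q.

**Example 1.** The graph of Table I has four arcs 1 → 2, five arcs 1 → 3 and one arc 2 → 3. Here b = (3, −1, −2) and λ = 5.

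## IV. The Corruption Attack

**Definition 2.** *A **hypothesis** assigns values from 1, …, m to some tuples. It is **possible** if it extends to a world. The series is **k-deniable** if every hypothesis on at most k tuples is possible. The **corruption threshold** θ is the largest such k.*

This agrees with the description in Section I. An adversary who knows fewer than θ values cannot rule out any value for another tuple. Conversely, take an impossible hypothesis on θ+1 tuples. Its first θ assertions hold in some world, and knowing them rules out the last.

Define

$$\kappa(S)=\mathrm{out}(S)-b(S)=\frac{(m-1)\,\mathrm{out}(S)+\mathrm{in}(S)}m,\qquad \kappa=\min_S\kappa(S).$$

Each κ(S) is a positive integer, and $\kappa(S)+\kappa(\bar S)=d(S)$. Hence λ/m ≤ κ ≤ λ/2.

**Theorem 1.** *In every world, some κ known values rule out a value for another tuple. In particular, θ ≤ κ. The number κ can be computed in polynomial time from the graph.*

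*Proof.* Choose S with κ(S) = κ. Let C consist of the arcs leaving S whose value is not 1 and the arcs entering S whose value is 1. Then

$$|C|=\mathrm{out}(S)-\partial X_1(S)=\kappa(S).$$

In any world that agrees with the true one on C, the corresponding set contains C and has the same size, so it equals C. Knowing the values on C therefore shows that every other leaving arc has value 1 and that no other entering arc does. There are $\kappa(\bar S)\ge1$ such arcs.

To compute κ, find any world by Lemma 1(b) and reverse the arcs of $X_1$. Exactly κ(S) arcs now leave each S, so κ is a minimum directed cut. ∎

**Example 2.** In Table I, κ({2}) = 2. Taking flu as value 1 gives C = {Ann, Ben}. For a single release of mk people, λ = mk and θ = κ = k.

**Theorem 2.** *For all m, k ≥ 2 and L ≥ 1, there is a series with 2L+1 releases and λ = m(k−1)+2, and a world, in which k known values determine the values of L other tuples.*

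*Proof.* Use nodes $x_0,\dots,x_L$ and $y_0,\dots,y_L$, in the time order

$$x_0,\ x_1,\ y_0,\ x_2,\ y_1,\ \dots,\ x_L,\ y_{L-1},\ y_L .$$

Put w = (m−1)(k−1) and ℓ = k+w+1 = m(k−1)+2. Insert the following arcs:

- k *insiders* $x_0\to y_L$;
- for 1 ≤ i ≤ L, one *victim* $x_i\to y_{i-1}$ and w arcs $x_{i-1}\to y_i$;
- for 0 ≤ i ≤ L, $q_i\ge\ell$ *padding* arcs $x_i\to y_i$, with $q_i$ chosen to make the degree of $x_i$ divisible by m.

Without padding, the degrees of $(x_i,y_i)$ are (k+w, 1) for i = 0, (1, k+w) for i = L, and (w+1, w+1) otherwise. Since k+w ≡ 1 (mod m), the degree of each $y_i$ is also divisible by m.

A cut separating some $x_i$ from $y_i$ has at least ℓ arcs. Contracting all these pairs leaves a ring with one link of size k and L links of size w+1 ≥ k. Its minimum cut is k+w+1. Thus λ = ℓ.

Give value 1 to the insiders and victims. Also give it to $(1+q_i)/m-1$ padding arcs when i ∈ {0, L}, and to $(w+1+q_i)/m-1$ padding arcs for every other i. These numbers are integers between 0 and $q_i$. The resulting set has boundary b, and Lemma 1(b) completes it to a world.

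For 1 ≤ i ≤ L, let $S_i=\{x_j,y_j:j<i\}$. It has k+w leaving arcs and one entering arc, the i-th victim. So $b(S_i)=k-1$. All k insiders leave $S_i$. If they have value 1, then so must the victim. ∎

The graph of an initial part of a series is obtained by merging the later nodes, which cannot lower the minimum cut. So for k = 2 and e ≤ m/2+1, this series passes the cut test after every release.

## V. Formalization as a Two-Flow Problem

Fix a hypothesis on a set K of at most k arcs. Its i-th arc is $u_i\to v_i$ and is given value $c_i$. Let H = E∖K.

Choose any node r as a root, and put $p_v=\mathbf 1_v-\mathbf 1_r$. Write β ⪰ γ if β(v) ≥ γ(v) for every v ≠ r. Define

$$h_c=\sum_{i:\,c_i=c}p_{v_i},\qquad g_c=\sum_{i:\,c_i=c}p_{u_i},\qquad h=\sum_c h_c,\qquad g=\sum_c g_c .$$

These vectors have sum zero and are ⪰ 0, and ∂H = mb + h − g. The hypothesis is possible exactly when H splits into sets $Y_1,\dots,Y_m$ with

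$$\partial Y_c=b+h_c-g_c .\tag{1}$$

An arc leaving S has its tail in S and its head outside. So each arc of K contributes at most 1 to each of the following left-hand sides:

$$h(S)+\mathrm{out}_K(S)\le k,\qquad -g(S)+\mathrm{out}_K(S)\le k.\tag{2}$$

The root lets us transfer any chosen part of the difference between two comparable boundaries.

**Lemma 2.** *Let X and Y be disjoint arc sets. Let σ be an integer vector with sum zero and 0 ⪯ σ ⪯ ∂X − ∂Y. Then X ∪ Y splits into two sets with boundaries ∂X − σ and ∂Y + σ.*

*Proof.* Let F consist of X and the reversed arcs of Y, so that ∂F = ∂X − ∂Y. If r ∉ S, then $\sigma(S)\le\partial F(S)\le\mathrm{out}_F(S)$. If r ∈ S, then $\sigma(S)=-\sigma(\bar S)\le0$. By Lemma 1(a), some Z ⊆ F has boundary σ. Move each arc represented in Z to the other of the two sets. This subtracts σ from ∂X and adds it to ∂Y. ∎

We call this operation *moving σ from X to Y*.

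**Theorem 3.** *If H contains disjoint sets P and N with ∂P = b + h and ∂N = b − g, then every hypothesis on K is possible.*

*Proof.* The rest of H has boundary (m−2)b. By Lemma 1(b), split it into $Y_3,\dots,Y_m$, each with boundary b. If m = 2, the rest has boundary zero and we add it to P.

Process c = 3, …, m in turn. Before step c, we have ∂P = b + h′ and ∂N = b − g′, where h′ and g′ are the sums of $h_a$ and $g_a$ over the values a not yet processed.

First move $g_c$ from $Y_c$ to N. This is allowed because $\partial Y_c-\partial N=g'\succeq g_c$. Then move $h_c$ from P to $Y_c$. This is allowed because now $\partial P-\partial Y_c=h'+g_c\succeq h_c$. The set $Y_c$ satisfies (1), and P and N have the form required for the next step.

At the end, $\partial P=b+h_1+h_2$ and $\partial N=b-g_1-g_2$. Move $h_2+g_1$ from P to N, and take $Y_1=P$ and $Y_2=N$. ∎

The condition of Theorem 3 does not involve the values $c_i$. For hypotheses that repeat no value often, we also need a way to give different terminals to different sets.

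**Lemma 3.** *Let $z_1,\dots,z_t$ be nodes, with repetition allowed, and let q ≥ max(t, 1). Suppose $\partial A=q\beta+\varepsilon\sum_i p_{z_i}$, where β is integral and ε ∈ {1, −1}. Then A splits into q sets, of which the i-th has boundary $\beta+\varepsilon p_{z_i}$ for i ≤ t and β for i > t.*

*Proof.* Reversing all arcs if necessary, assume ε = 1. Put $z_i=r$ for t < i ≤ q. Add a new node z and q arcs $z\to z_i$. The enlarged set has boundary q at z and $q(\beta-\mathbf 1_r)$ on the old nodes. By Lemma 1(b), it splits into q sets with equal boundaries. Each contains exactly one new arc. Deleting $z\to z_i$ from its set leaves boundary $\beta+p_{z_i}$. ∎

## VI. Graph Based Guarantees

### A. A bound independent of the number of releases

**Theorem 4.** *If λ ≥ 2mk − 1 or κ ≥ (m−1)k, then the series is k-deniable. In particular, the cut test with e = mk implies θ ≥ k, and θ = κ when m = 2.*

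*Proof.* We first find j with 1 ≤ j ≤ m−1 such that every S satisfies

$$\mathrm{out}(S)-j\,b(S)=\frac{(m-j)\,\mathrm{out}(S)+j\,\mathrm{in}(S)}m\ \ge\ (m-1)k.\tag{3}$$

If κ ≥ (m−1)k, take j = 1. If λ ≥ 2mk − 1, take j = ⌊m/2⌋. The left side is then an integer that is at least (m−1)λ/(2m) > (m−1)k − 1, so (3) holds.

Fix K as in Section V and put

$$\alpha=jh+(m-j-1)g,\qquad \gamma=(j-1)h+(m-j)g .$$

Each arc of K contributes at most m−1 to $\alpha(S)+\mathrm{out}_K(S)$. Indeed, if r ∉ S, it contributes m−1, j, m−j or 0, according as S contains both ends, only the head, only the tail, or neither. If r ∈ S, it contributes at most 1.

By (3) and Lemma 1(a), some A ⊆ H has boundary jb + α. Its complement B in H has boundary (m−j)b − γ. Use Lemma 1(b) to split A into $A_1,\dots,A_j$ and B into $B_1,\dots,B_{m-j}$. Since α ⪰ jh and γ ⪰ (m−j)g,

$$\partial A_i\succeq b+h,\qquad \partial B_l\preceq b-g\qquad\text{for all }i,l.$$

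Give $A_1$ the target boundary b + h, give $B_1$ the target b − g, and give every other set the target b. The targets sum to ∂H. Away from r, each $A_i$ is at or above its target, and each $B_l$ is at or below its target.

Suppose some set misses its target at a node v ≠ r. Then some $A_i$ is above its target at v, and some $B_l$ is below its target at v. As $\partial A_i\succeq b\succeq\partial B_l$, with strict inequalities at v, we can move $p_v$ from $A_i$ to $B_l$. This keeps every set on the same side of its target and reduces the total discrepancy away from r.

Eventually all targets are met away from r. They are then met at r as well, since boundaries and targets have sum zero. Apply Theorem 3 with $P=A_1$ and $N=B_1$. ∎

### B. The optimal leading constant

Theorem 3 asks for only two flows. When the cuts have some slack, we can keep them apart by dividing the arcs at random.

**Lemma 4.** *The series is k-deniable if every S with b(S) + k ≥ 1 satisfies*

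$$\mathrm{out}(S)\ge4\,(b(S)+k)\qquad\text{and}\qquad \mathrm{out}(S)\ge56\,\frac{d(S)}{\lambda}\ln n .$$

*Proof.* Put each arc into $E_1$ or $E_2$ by an independent fair coin. Consider S with b(S) + k ≥ 1. By Hoeffding's inequality, the probability that either part receives less than a quarter of the arcs leaving S is at most

$$2\exp(-\mathrm{out}(S)/8)\le 2n^{-7d(S)/\lambda}.$$

For each positive integer a, at most $n^{2a}$ cuts have size at most aλ [11], and each cut corresponds to two sets S. Group the sets by i = ⌊d(S)/λ⌋. The total failure probability is at most

$$\sum_{i\ge1}4n^{2(i+1)-7i}=\frac{4n^{-3}}{1-n^{-5}}<1 .$$

So there is a division in which each part has at least b(S) + k arcs leaving every S. For b(S) + k ≤ 0 this is automatic.

By (2) and Lemma 1(a), $E_1\setminus K$ contains a set with boundary b + h, and $E_2\setminus K$ contains one with boundary b − g. Apply Theorem 3. ∎

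**Theorem 5.** *Let k ≥ 1. The series is k-deniable under either of these conditions:*

*(a) m ≥ 8 and λ ≥ m(k−1) + 112 ln n;*

*(b) κ ≥ 4k and λ ≥ 75m ln n.*

*Proof.* We check the conditions of Lemma 4. Fix S with t = b(S) + k ≥ 1.

(a) Put x = d(S) − m(k−1). Since d(S) ≥ λ,

$$x\ \ge\ \frac{d(S)}\lambda\bigl(\lambda-m(k-1)\bigr)\ \ge\ 112\,\frac{d(S)}\lambda\ln n\ >\ 8 .$$

Moreover,

$$\mathrm{out}(S)=\frac{d(S)+m\,b(S)}2=\frac{x+m(t-1)}2 .$$

This is at least x/2, and at least 4 + 4(t−1) = 4t.

(b) For m ≤ 5, use Theorem 4. Assume m > 5. If b(S) ≤ 0, then

$$\mathrm{out}(S)=\kappa(S)+b(S)\ge4k+b(S)\ge4t.$$

If b(S) > 0, then $\mathrm{out}(S)=\kappa(\bar S)+(m-1)b(S)\ge4t$. In both cases,

$$\mathrm{out}(S)>\kappa(S)-k\ge\frac34\kappa(S)\ge\frac{3d(S)}{4m}\ge56\,\frac{d(S)}\lambda\ln n .\qquad∎$$

By Example 2, λ = m(k−1) does not imply k-deniability when k ≥ 2. Condition (a) is therefore optimal up to its additive term, which depends on neither m nor k.

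### C. Distinct values: an exact reading of the cut test

**Theorem 6.** *Let 1 ≤ e ≤ m/2. Every hypothesis giving pairwise distinct values to at most e tuples is possible if and only if λ > 2(e−1).*

*Proof.* Suppose d(S) ≤ 2(e−1) for some S. Since d(S) < m and b(S) is an integer, b(S) = 0. Hence 1 ≤ out(S) = in(S) ≤ e−1. In every world, the leaving and entering arcs carry the same multiset of values. So the leaving arcs and one entering arc cannot all have distinct values.

Conversely, suppose λ > 2(e−1), and put j = ⌊m/2⌋. We claim that out(S) − jb(S) ≥ e for every S. If b(S) = 0, this integer is d(S)/2 > e−1. Otherwise d(S) ≥ m, and the identity in (3) gives out(S) − jb(S) ≥ jd(S)/m ≥ j ≥ e.

Fix the hypothesis. By the claim, (2) with k = e, and Lemma 1(a), some A ⊆ H has boundary jb + h. Its complement in H has boundary (m−j)b − g. Both j and m−j are at least e, so Lemma 3 applies to both sets.

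We obtain m sets in all. For each arc $u_i\to v_i$ of K, one has boundary $b+p_{v_i}$ and another has boundary $b-p_{u_i}$. The rest have boundary b. In each pair, move $p_{u_i}$ from the first set to the second. The boundaries become $b+p_{v_i}-p_{u_i}$ and b. As the values $c_i$ are distinct, the sets can be numbered to satisfy (1). ∎

As a special case, direct a connected m-regular bipartite multigraph from one side to the other. For e ≤ m/2, Theorem 6 says that every e edges lie in e pairwise disjoint perfect matchings, one in each, exactly when the graph is (2e−1)-edge-connected.

### D. Many insiders with few of each value

The insiders of Theorem 2 all have the same value. If their values are spread evenly, order λ insiders can be tolerated, rather than order λ/m.

We use two known results. First, a multigraph has t edge-disjoint spanning trees if every partition of its nodes into p parts has at least t(p−1) crossing edges [16], [20]. The second is the following.

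**Lemma 5** (Hasanvand [8]). *Let M ≥ 2, and let a loopless multigraph have 2M−2 edge-disjoint spanning trees. If the integers f(v) sum to the number of edges modulo M, then some orientation has out-degree congruent to f(v) modulo M at every v.*

Suppose the underlying graph of an arc set F has these trees, and β is an integer vector with sum zero. Apply Lemma 5 with $f(v)=\mathrm{out}_F(\{v\})-\beta(v)$, and let A be the set of arcs whose direction changes. Reversing A lowers the out-degree of v by ∂A(v). So F has a subset A with ∂A ≡ β (mod M).

**Theorem 7.** *Let s ≥ 1. If λ ≥ 8(ms−1), every hypothesis using each value at most s times is possible. Conversely, every series has an impossible hypothesis using each value at most ⌊λ/m⌋ + 1 times.*

*Proof.* Put M = ms and t = 4(M−1). Then |K| ≤ M ≤ t and λ ≥ 2t. A partition into p ≥ 2 parts has at least pλ/2 − |K| ≥ t(p−1) crossing arcs in H. So H contains t edge-disjoint spanning trees.

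Divide the trees into two groups of 2M−2. By the remark after Lemma 5, there are disjoint A, B ⊆ H and integer vectors β, β′ with

$$\partial A=M\beta+h,\qquad \partial B=M\beta'-g .$$

Apply Lemma 3 to A with q = M. Arrange the resulting pieces into m groups of s, putting the piece with boundary $\beta+p_{v_i}$ into group $c_i$. There is room because no value is used more than s times. Group c has total boundary $s\beta+h_c$. In the same way, split B into groups with boundaries $s\beta'-g_c$.

The rest of H has boundary m(b − sβ − sβ′). By Lemma 1(b), it splits into m sets with boundary b − sβ − sβ′. Joining the c-th sets of the three splittings gives (1).

For the converse, choose S with d(S) = λ and out(S) ≤ in(S). In every world, value 1 occurs on exactly |b(S)| more entering arcs than leaving arcs. Give value 1 to |b(S)|+1 entering arcs. They exist because $\mathrm{in}(S)-|b(S)|=\kappa(\bar S)\ge1$. Spread the other m−1 values as evenly as possible over all the leaving arcs.

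This hypothesis is impossible. It uses value 1 at most ⌊λ/m⌋+1 times, and each other value at most ⌈λ/(2(m−1))⌉ ≤ ⌈λ/m⌉ times. ∎

Thus, if the series passes the cut test with e = 4ms, a coalition with at most s−1 members of each value cannot rule out any value for anyone else.

**Example 3.** Let m = 10. The cut test with e = 5 says exactly that any five people can have pairwise distinct values (Theorem 6). It still allows two insiders to expose arbitrarily many people (Theorem 2). To withstand every pair of insiders, e = 10 is not enough (Example 2), while e = 30 is enough for any number of releases (Theorem 4).

## VII. Conclusions

The cut test of [9] protects a bucketed m-invariant series against all certain deductions by a limited number of insiders. In the worst case that number is of order e/m, and it does not decay as releases accumulate. A publisher can choose e from the number of insiders to be tolerated, either in total or per value.

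We have not determined θ exactly for m ≥ 3. We conjecture that θ = κ, which would make λ > m(k−1) sufficient for k-deniability and remove the logarithmic term from Theorem 5. The constant 8 in Theorem 7 may also be improvable. Finally, our adversary uses only the tuples' intervals, the published counts and the corrupted values. Knowledge of how the publisher chooses buckets and counterfeits lies outside the model.
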